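# How hard is it to guide a present-biased agent on a given graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Kleinberg and Oren, a present-biased agent walks through a weighted acyclic task graph and keeps revising her plan. Belova, Dementiev, Fomin, Golovach and Ignatiev studied a principal who deletes or adds tasks so that the agent completes a prescribed set of them. They asked which structural properties of the graph can be exploited algorithmically.

We answer this question for graphs of bounded treewidth, one graph at a time, under a non-uniform form of the Exponential Time Hypothesis. A *dilemma* is a pair of internally disjoint directed paths with common ends. If the task graph has $n$ vertices, $b$ dilemmas and treewidth $\mathrm{tw}$, we solve the principal's problem in time $(b+2)^{O(\mathrm{tw})}$ times a polynomial. Our main result is a converse. For each fixed rational bias in $(0,1)$, *every* such graph, of any treewidth, can be reoriented so that its weights encode Subset Sum on $\Omega(\log b)-O(\log n)$ numbers.

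Under the hypothesis, guiding is therefore polynomial on a graph class of bounded treewidth exactly when its acyclic orientations have polynomially many dilemmas. On such a class, it is fixed-parameter tractable for a graph parameter $p$ exactly when they have at most $f(p)\,n^{O(1)}$ dilemmas. No closure property is required of the class or of the parameter.

## 1 Introduction

People give more weight to today's effort than to tomorrow's, and so they make plans that they later drop. Akerlof [1] described this by a single discount factor applied to all future costs. Kleinberg and Oren [13] placed such an agent in a graph of tasks, where a principal can influence her by choosing which tasks are available.

**An example.** Carol is a trainee who perceives future costs and rewards at half their value. Her certificate is worth $20$, so she quits whenever the remaining work looks more expensive than $10$. After an orientation of cost $2$ she has two options:

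- four workshops, of costs $1,4,5,7$;
- a crash course of cost $3$, followed by one of three exams, of costs $11$, $13$ and $15$.

Her manager Dan wants her to attend the workshops. After the orientation, they look like $1+16/2=9$, whereas the crash course looks like $3+11/2=8.5$. Carol takes the crash course and quits on the day of the exam. If Dan cancels the crash course, she never starts, because $2+17/2>10$.

The solution is to cancel only the easiest exam. Carol then starts with the second exam in mind, as $2+16/2=10$. After the orientation she switches to the workshops and completes them. Dan's task was to tune the difference between two competing routes. We show that the number of such pairs of routes governs how hard his task is.

**The model.** A *time-inconsistent planning model* is a tuple $M=(G,w,s,t,\beta,r)$. Here $G$ is a directed acyclic graph (DAG) on $n$ vertices, $w\colon E(G)\to\mathbb N_0$ gives the costs, and $s\ne t$ are the start and the target. The bias $\beta\in(0,1]$ and the reward $r\geq 0$ are rational. Graphs are simple; a parallel arc can be subdivided, with its weight on the first half.

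For a set $H$ of available arcs, let $d_H(v)$ be the distance from $v$ to $t$ in $H$. At a vertex $v\neq t$, the agent finds the arc $vx\in H$ of least *perceived cost*
$$w(vx)+\beta\, d_H(x),$$
breaking ties by a fixed order on the arcs. She traverses it if this cost is at most $\beta r$. Otherwise, or if there is no such arc, she abandons the project.

> **$T$-path-Editing**
>
> **Input:** A model $M$, prescribed arcs $T$, initially available arcs $E_0$, editable arcs $E_1$, and an integer $k$.
>
> **Task:** Find $H\subseteq E(G)$ with $H\triangle E_0\subseteq E_1$ and $|H\triangle E_0|\le k$ in which the agent reaches $t$ along a path containing $T$, or report that none exists.

This is a slight extension of the formulation in [5]. The problems $T$-path-Deletion and $T$-path-Addition of [4] are the cases $E_0=E_1=E(G)$ and $E_1=E(G)\setminus E_0$. In Motivating Subgraph [13], $T$ is empty and every $H$ is permitted. It is a special case of both (for addition, take $E_0=\emptyset$). We call these four problems the *guiding problems*.

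**Dilemmas.** A *dilemma* of a DAG is a pair of distinct directed paths with the same first vertex, the same last vertex, and no other common vertex. We write $b(G)$ for the number of dilemmas. For an undirected graph $G$, let $b^*(G)$ be the maximum of $b$ over its acyclic orientations. An instance is *on* an undirected graph if that graph underlies its task graph. Treewidth always refers to the underlying graph, and logarithms are binary.

**Complexity assumption.** A problem is *fixed-parameter tractable* (FPT) for a parameter $p$ if it can be solved in time $f(p)\,|M|^{O(1)}$ for some function $f$; see [9]. Our graph classes may be undecidable and may contain graphs of very few sizes. We therefore use the Exponential Time Hypothesis [12] in its non-uniform, almost-everywhere form.

> **ETH\*.** There is $\delta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{\delta m}$ decides satisfiability of 3-CNF formulas with at most $m$ clauses.

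**Our contribution.** Theorem 1 solves all guiding problems in time $(b(G)+2)^{O(\mathrm{tw})}|M|^{O(1)}$. This can be polynomial even when there are exponentially many path costs. For example, a ladder with alternately directed rungs has exponentially many paths but only $O(n^2)$ dilemmas.

Our main result, Theorem 3, shows unconditionally that a large number of dilemmas always creates hard instances. For fixed $\beta<1$, any DAG can be reoriented so that Motivating Subgraph on it expresses Subset Sum on $\Omega(\log b(G))-O(\log n)$ numbers. The difficulty is to keep a constant fraction of $\log b(G)$. Cutting the graph into independent consecutive gadgets can cost $\Theta(\log n)$ bits at every cut, so we read the bits from overlapping directed cuts instead.

Under ETH\*, the two bounds match on every graph of bounded treewidth (Theorem 7). With weights up to $W$, the best worst-case running time on $G$ is
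$$\min\{b^*(G),W\}^{\Theta(1)},$$
up to factors polynomial in the input size. The constants depend on the treewidth and on $\beta$. Corollary 8 then classifies all graph classes of bounded treewidth and all graph parameters on them. Without any assumption on treewidth, it characterizes the classes that admit quasi-polynomial algorithms.

**Related work.** Motivating Subgraph is NP-complete [2, 19], as is the version with a prescribed route [16]. Fomin and Strømme [11] proved hardness from Subset Sum using one decoy route that must be neither too long nor too short. The last step of our reduction adapts their gadget.

Belova et al. [4] introduced prescribed tasks and proved that deletion is FPT for the feedback edge number. The closest work is that of Belova, Dementiev, Ignatiev and Sagunov [5]. They solve the editing problem in time $|L|^{O(\mathrm{tw})}|M|^{O(1)}$, where $L$ is the set of costs of paths to $t$. This gives polynomial algorithms for bounded vertex cover number, feedback vertex number and treedepth. They also prove NP-hardness for treewidth two. Our algorithm follows their idea of recording distances in the bags, but it records only differences of distances.

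The earlier hardness results construct particular graphs, whereas ours applies to a graph given in advance. In this respect it resembles Marx's lower bound for constraint satisfaction [14]. Dilemmas are known as *bubbles* in sequence assembly [6]. Every dilemma is a cycle of the underlying graph, and Ding [10] characterized the minor-closed classes with polynomially many cycles.

## 2 Guiding with Few Dilemmas

Fix a topological order $<$ of the task graph. A *gap* is the place between two consecutive vertices. An arc *crosses* a gap if its tail is before the gap and its head is after it.

**Theorem 1.** *$T$-path-Editing with weights at most $W\ge1$ is solvable in time*
$$\min\{b(G)+2,\;nW\}^{O(\mathrm{tw})}\cdot|M|^{O(1)}.$$

*Proof.* Discard all vertices and arcs that lie on no $s$-$t$ path. Reject if this removes $s$ or an arc of $T$. Let $q=\min\{b(G)+2,nW\}$.

We first compute a set $I$ of $O(q)$ integers that contains $0$ and contains $\pm(w(P)-w(Q))$ for each dilemma $\{P,Q\}$. A dilemma is described by the pairs of arcs with which it crosses successive gaps. Dilemmas thus correspond to paths in an auxiliary DAG of polynomial size, and they can be listed with polynomial delay (see also [6]). If more than $nW$ appear, we stop and take $I=\{-nW,\dots,nW\}$.

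Every out-degree is at most $q$. Indeed, any two arcs with a common tail can be extended to a dilemma that starts with them.

*The decomposition.* Compute a tree decomposition of width $O(\mathrm{tw})$ in time $2^{O(\mathrm{tw})}n^{O(1)}$ [9] and complete its bags to cliques. Remove added edges one at a time while the graph stays chordal. The result is a minimal triangulation [18], and we use its clique tree. By a theorem of Bouchitté and Todinca [7], each bag $\Omega$ has two properties in the underlying graph:

- **(B1)** No component of $G-\Omega$ is adjacent to all vertices of $\Omega$.
- **(B2)** Any two vertices of $\Omega$ are adjacent or have neighbors in a common component of $G-\Omega$.

Choose an incoming arc $\sigma(v)$ for each $v\neq s$. These arcs form a tree. Let $\psi(v)$ be the length of its path from $s$ to $v$.

**Claim 2.** *Choose any outgoing arc $\tau(v)$ for each $v\ne t$, and let $\varphi(v)$ be the length of the resulting path from $v$ to $t$. Then:*

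*(a) $w(vx)+\varphi(x)-\varphi(v)\in I$ for every arc $vx$.*

*(b) If $x<y$ lie in a bag $\Omega$ and no vertex of $\Omega$ lies between them, then*
$$\varphi(x)-\varphi(y)\in\psi(y)-\psi(x)+I+I+I.$$

*Proof of Claim 2.* For an arc $e$, let $P_e$ be the $s$-$t$ path that follows $\sigma$ to the tail of $e$, takes $e$, and then follows $\tau$. Write $f(e)=w(P_e)$. Both $f(\tau(v))$ and $f(\sigma(v))$ equal $\psi(v)+\varphi(v)$.

Take any vertices $x<y$ and let $U$ be the set of vertices strictly between them. Let $e,e'$ be arcs with tails before $y$ and heads after $x$. Then
$$P_e\text{ and }P_{e'}\text{ share no vertex of }U\quad\Longrightarrow\quad f(e)-f(e')\in I.\tag{1}$$
Indeed, on the vertices up to $x$ both paths follow $\sigma$, so there they share exactly an initial segment. On the vertices from $y$ on they follow $\tau$ and share exactly a final segment. Hence they are equal or differ by one dilemma.

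Taking $U=\emptyset$ shows that $f(e)-f(e')\in I$ whenever $e$ and $e'$ cross a common gap. Applied to $vx$ and $\tau(v)$, this proves (a).

For (b), it suffices to find an arc $e$ crossing the gap just after $x$ and an arc $e'$ crossing the gap just before $y$ with $f(e)-f(e')\in I$. We can then compare $\tau(x)$ with $e$, and $e'$ with $\sigma(y)$.

If one arc crosses both gaps, use it twice. Otherwise $U$ is nonempty and separates $x$ from $y$ in the underlying graph. Suppose that $U$ induces a connected graph. Then it lies in one component $C$ of $G-\Omega$. By (B1), some $z\in\Omega$ has no neighbor in $C$. By (B2), both $x$ and $y$ are connected to $z$ outside $C$, a contradiction.

So $G[U]$ has distinct components $A$ and $B$. Let $e$ enter the first vertex of $A$ and let $e'$ leave the last vertex of $B$. These arcs cross the required gaps. A directed path meets $U$ in one subpath, so $P_e$ meets $U$ only in $A$, and $P_{e'}$ meets it only in $B$. Now (1) applies. ◇

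*Certificates.* For each arc of $T$, choose a gap that it crosses, and call all other arcs crossing this gap *forbidden*. An $s$-$t$ path contains $T$ if and only if it has no forbidden arc.

A *certificate* for $H$ consists of:

- a function $\varphi\colon V(G)\to\mathbb Z$ with $\varphi(t)=0$;
- a set of *live* vertices that contains $t$;
- an outgoing arc $\tau(v)$ for each $v\neq t$;
- a set of *active* vertices that contains $s$ but not $t$;
- for each active $v$, a non-forbidden outgoing arc $\pi(v)$ and a number $\lambda(v)\in I$.

For each arc $e=vx$, with $\mathrm{sl}(e)=w(e)+\varphi(x)-\varphi(v)$, we require the following.

1. If $v$ is live and $e=\tau(v)$, then $e\in H$, $x$ is live, and $\mathrm{sl}(e)=0$.
2. If $e\in H$ and $x$ is live, then $v$ is live and $\mathrm{sl}(e)\ge0$.
3. If $v$ is active and $e=\pi(v)$, then $e\in H$, $x$ is live, $\mathrm{sl}(e)=\lambda(v)$, and $x$ is active or equal to $t$.
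4. If $v$ is active, $e\in H\setminus\{\pi(v)\}$ and $x$ is live, then
$$(1-\beta)w(e)+\beta\,\mathrm{sl}(e)\ \ge\ (1-\beta)w(\pi(v))+\beta\lambda(v),$$
and in case of equality $\pi(v)$ wins the tie.

The *value* of the certificate is the maximum, over active $v$, of
$$\varphi(v)+\lambda(v)+(1/\beta-1)\,w(\pi(v)).\tag{2}$$

By backward induction, conditions 1 and 2 imply that the live vertices are those that reach $t$ in $H$, and that $\varphi=d_H$ on them. An arc $e=vx\in H$ with a live head then has perceived cost $(1-\beta)w(e)+\beta\,\mathrm{sl}(e)+\beta\varphi(v)$. So the agent prefers $\pi(v)$ at each active vertex, and (2) is its perceived cost divided by $\beta$. If the value is at most $r$, she reaches $t$ along a path containing $T$.

Conversely, suppose that she does so in $H$. Call live the vertices that reach $t$ in $H$. Let $\tau$ follow shortest paths of $H$ at these vertices and be arbitrary elsewhere. Define $\varphi$ as in Claim 2, and read the active vertices and $\pi$ from her walk. By Claim 2(a), this gives a certificate of value at most $r$. It also satisfies Claim 2(b).

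*Dynamic programming.* Root the decomposition at a bag containing $t$. Give each bag a reference vertex, choosing $t$ for the root. Assign each arc to one bag containing both its ends.

A *state* of a bag lists the certificate data of its vertices, with $\varphi$ measured relative to the reference vertex and subject to Claim 2(b). There are $q^{O(\mathrm{tw})}$ states. Conditions 1–4 involve only differences of $\varphi$. Hence a state determines, for each arc assigned to the bag, whether it may be in $H$ and whether it may be left out.

For a bag, a state and a number $j\le|E(G)|$, consider the partial certificates on its subtree that extend the state, restrict to a state in every bag, and make at most $j$ permitted edits. We store their minimum value, measured relative to the reference vertex. A partial certificate with no active vertex has value $-\infty$.

A child's state is compatible with its parent's state if they agree on the common vertices, up to an additive shift of $\varphi$. Adjacent bags intersect because $G$ is connected, so this shift is unique. We absorb the children one at a time: shift the child's stored value, take the maximum with the current value, and add the numbers of edits. These operations are monotone, so keeping only minima is correct.

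The instance has a solution exactly when some root entry with $j\le k$ is at most $r$. Backtracking recovers $H$. The total time is $q^{O(\mathrm{tw})}|M|^{O(1)}$. ∎

The treewidth cannot simply be dropped from this bound unless P = NP. Deletion is NP-hard even when all $s$-$t$ paths have at most eight arcs [4], and the union of these paths has polynomially many dilemmas.

## 3 Hardness from Many Dilemmas

An instance of Subset Sum consists of nonnegative integers $a_1,\dots,a_d$ with sum $S$ and an integer $0\le Z\le S$. It asks whether some subset has sum $Z$.

**Theorem 3.** *There is an absolute constant $\gamma\in(0,1/2]$ such that, for every rational $\beta\in(0,1)$, there are a constant $C_0$ and a polynomial-time algorithm with the following property.*

*Let $G$ be any $n$-vertex DAG and let $1\le d\le\gamma\log\big(b(G)/n^{C_0}\big)$. Then there are a DAG $G'$ with the same underlying graph and an advice string of length $n^{O(1)}$. Given these, the algorithm transforms any Subset Sum instance with $d$ numbers into an equivalent Motivating Subgraph instance with task graph $G'$ and bias $\beta$. The weights and the reward are integers not exceeding $C_0(S+1)$.*

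*Alternatively, $G'$ can be obtained from $G$ without reversing any arc, by subdividing two arcs at most $C_0$ times and adding a start vertex with one outgoing arc.*

We first extract many bits from a single path. We then transfer them to a pair of disjoint paths. Finally, we make the agent test the lengths of that pair.

**Lemma 4.** *Let $B$ be a DAG that is the union of its $p$-$q$ paths. Suppose there are $\mu$ such paths, and let $h=\lfloor\log\mu\rfloor$. There are arc sets $F_j\subseteq A_j$, for $j=1,\dots,h$, such that:*

- *every $p$-$q$ path has exactly one arc in each $A_j$;*
- *the vectors $(|Q\cap F_j|)_{j\le h}\in\{0,1\}^h$ of the $p$-$q$ paths $Q$ take at least $(4/3)^{\lfloor h/2\rfloor}$ values.*

*Proof.* Let $\mu(v)$ be the number of $v$-$q$ paths, and call $\lfloor\log\mu(v)\rfloor$ the *level* of $v$. Along a $p$-$q$ path the level falls from $h$ to $0$ and never increases. Let $A_j$ consist of the arcs from level at least $j$ to level less than $j$. This gives the first property. Note that each vertex has at most one outgoing arc that preserves its level.

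Put each arc of $A_j$ into $F_j$ with probability $1/2$, independently for all arcs and all $j$. Fix a $p$-$q$ path $P$ and let $Q$ be a uniformly random one. We can generate $Q$ by letting every vertex $u$ independently select an arc $uv$ with probability $\mu(v)/\mu(u)$.

Let $k=\lfloor h/2\rfloor$. For $i\le k$, let $\mathcal E_i$ be the event that $P$ and $Q$ use the same arc of $A_{2i}$ and the same arc of $A_{2i-1}$. Between these arcs the level is constant, so the route is unique. Thus $\mathcal E_i$ forces $Q$ to contain a subpath of $P$ along which $\log\mu(\cdot)$ falls across the whole interval $[2i-1,2i]$. An arc along which $\log\mu(\cdot)$ falls by $\ell$ is selected with probability $2^{-\ell}$. Consequently, any $m$ of the events $\mathcal E_i$ hold together with probability at most $2^{-m}$.

For given paths, each event that fails contributes a factor of at most $1/2$ to the probability that their vectors coincide. Overall, this probability is at most
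$$\mathbb E\prod_{i=1}^k\frac{1+\mathbf 1_{\mathcal E_i}}2\ \le\ 2^{-k}\sum_{m=0}^k\binom km2^{-m}=(3/4)^k.$$
Now average over $P$. For some choice of the sets $F_j$, two independent uniform paths have the same vector with probability at most $(3/4)^k$. By the Cauchy–Schwarz inequality, at least $(4/3)^k$ vectors occur. ∎

With two paths, each coordinate holds two bits. Call the symbols $00,11$ *even* and the symbols $01,10$ *odd*. Let $\mathcal W$ be a set of words of length $h$ over these four symbols. A *box* of $\mathcal W$ is a set $J$ of coordinates, with one even and one odd symbol chosen for each $j\in J$, such that all $2^{|J|}$ combinations occur as restrictions of words in $\mathcal W$. The next proof uses the method of counting shattered sets from [3, 15].

**Lemma 5.** *Suppose $\mathcal W$ consists of at least $(4/3)^{(h-1)/4}$ words with pairwise distinct parity vectors. If $h$ is sufficiently large, then $\mathcal W$ has a box with $|J|=\Omega(h)$.*

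*Proof.* We show by induction on $h$ that every nonempty set $\mathcal W$ with distinct parity vectors has at least
$$\big(|\mathcal W|\,(31/32)^h\big)^{1/6}\tag{3}$$
boxes. For $h=0$ there is the empty box.

If at least $31/32$ of the words have the same last parity, keep these words, erase the last coordinate, and apply induction.

Otherwise, some even symbol and some odd symbol each end at least $|\mathcal W|/64$ words. Erasing these symbols gives two sets $\mathcal W_0,\mathcal W_1$, each with distinct parity vectors. A box of either set is a box of $\mathcal W$. A box of both yields one more box, which uses the last coordinate. Hence $\mathcal W$ has at least as many boxes as the sum of the counts for $\mathcal W_0$ and $\mathcal W_1$. Since $2\cdot64^{-1/6}=1$, this proves (3).

As $(4/3)^{1/4}\cdot31/32>1$, the set in the lemma has $2^{\Omega(h)}$ boxes. At most $(4eh/m)^m$ boxes have $|J|\le m$. For $m$ a sufficiently small constant fraction of $h$, this is too few. ∎

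A *network* is a DAG with two sources $x,y$ of out-degree one and a sink $t$ of in-degree two, in which every arc belongs to a linkage. A *linkage* consists of an $x$-$t$ path $X$ and a $y$-$t$ path $Y$ that share only $t$. Given weights, targets $\ell_x,\ell_y$ and an arc set $H$, write
$$\delta_x=d_H(x)-\ell_x,\qquad \delta_y=d_H(y)-\ell_y .$$

**Lemma 6.** *There is an absolute constant $\gamma\in(0,1/2]$ with the following property. Let $R$ be a network with $N$ linkages, and let $1\le d\le\gamma\log N$. After possibly exchanging $x$ and $y$, every Subset Sum instance with $d$ numbers can be translated into nonnegative integer weights and targets such that:*

*(a) if it is a yes-instance, then some $H$ has $\delta_x=\delta_y=0$;*

*(b) if some $H$ has $\delta_x\le\delta_y\le0$, then it is a yes-instance.*

*The targets and all path lengths are at most $3S+1$. The translation takes polynomial time, given advice of polynomial length that depends only on $R$ and $d$.*

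*Proof.* By choosing $\gamma$ small, we may assume that $N$ is large. Replace each vertex $v\notin\{x,y,t\}$ by an arc $v^-v^+$, where $v^-$ takes the incoming arcs and $v^+$ the outgoing ones. A weight on $v^-v^+$ can later be added to every arc leaving $v$, so we work in the split graph. There, linkages are exactly the $0/1$ flows that send one unit from each of $x,y$ to $t$.

*Pieces.* We use the standard decomposition of a residual graph; compare [17]. An arc is *forced* if it belongs to all linkages, and *free* otherwise. A *piece* is a connected component of the graph formed by the free arcs. The restriction of a linkage to a piece is a *trace*.

The difference of two linkages is a circulation on each piece. Therefore traces on different pieces can be combined freely, and $N$ is the product of the numbers of traces.

Fix a linkage $L$ and reverse its arcs. For any other linkage $L'$, the set $L\triangle L'$ becomes a union of directed cycles. Conversely, each directed cycle gives another linkage. So the free arcs are exactly the arcs on directed cycles, and the pieces are the nontrivial strong components of this residual graph. All arcs between strong components are forced and have been reversed. It follows that contracting the pieces in the original orientation also leaves an acyclic graph.

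In particular, a directed path never returns to a piece that it has left. All arcs at $x,y,t$ are forced. Hence each piece has either one entry and one exit, or two entries and two exits, and these are the same for all linkages.

For a piece $D$, choose an entry $p_D$ and an exit $q_D$ that maximize the number $\mu_D$ of $p_D$-$q_D$ paths. The piece has at least $2$ and at most $2\mu_D^2$ traces. If $\mu_D=1$, it has two entries and exactly two traces, one for each way of matching entries to exits. We call such a piece a *switch*. Every other piece has at most $\mu_D^3$ traces. With $\mu=\prod_D\mu_D$, we obtain
$$N\le 2^{\#\text{switches}}\cdot\mu^3 .$$

*Case 1: there are at least $\frac12\log N$ switches.* Take $d+1$ of them. Both paths of every linkage visit them in the same order. For $j\le d$, put weight $a_j$ on one forced arc leaving the $j$-th switch. Put weight $2S+1$ on one arc $e$ entering $t$. All other weights are zero. Set
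$$\ell_x=S-Z,\qquad\ell_y=Z+2S+1 .$$

By setting the first $d$ switches in order, we can give $Y$ any subset of the numbers and $X$ the rest. The last switch then gives $e$ to $Y$. This proves (a).

For (b), take the paths $X,Y$ from $x,y$ in a shortest-path tree of $H$ rooted at $t$. Since $\delta_x\le0$, the path $X$ avoids $e$. Since $\delta_y\ge\delta_x\geq -S$, the path $Y$ is longer than $S$ and contains $e$. Two tree paths with different last arcs share only $t$, so $X$ and $Y$ form a linkage. It contains all forced arcs, which gives $\delta_x+\delta_y=0$. Thus $\delta_y=0$, and the numbers on $Y$ sum to $Z$.

*Case 2: $\log\mu\ge\frac16\log N$.* We first show that each piece $D$ has an arc set $K_D$ with the following property:
$$\text{for every }p_D\text{-}q_D\text{ path }Q\text{ there are traces }L_1,L_2\text{ with }L_1\triangle L_2=Q\triangle K_D.\tag{4}$$

If $D$ has one entry, let $K_D$ be any trace. Otherwise, let $p'$ and $q'$ be the other entry and the other exit. The residual graph of $D$ is strongly connected, so we can augment a trace along a path from $p'$ to $q'$. This gives a $0/1$ flow $K_D$ with supplies $1,2$ at $p_D,p'$ and demands $1,2$ at $q_D,q'$.

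The flow $z=\mathbf 1_Q+\mathbf 1_{K_D}$ has values in $\{0,1,2\}$, and $z/2$ has the supplies and demands of a trace. By integrality of flows, there is an integral flow $L_1$ with these supplies and demands and with $\lfloor z/2\rfloor\le L_1\le\lceil z/2\rceil$. Both $L_1$ and $L_2=z-L_1$ are $0/1$ flows, hence traces. They differ exactly where $z=1$. This proves (4).

For each piece, take the union of its $p_D$-$q_D$ paths, and join these graphs in series. The resulting auxiliary DAG has $\mu$ paths between its ends. Apply Lemma 4 to it, obtaining sets $F_j\subseteq A_j$ for $j\le h=\lfloor\log\mu\rfloor$.

Each $A_j$ lies in a single piece, since otherwise a path of the auxiliary DAG would contain two of its arcs. No directed path of the split graph contains two arcs of $A_j$ either: the segment between them would stay in that piece $D$ and extend to a $p_D$-$q_D$ path.

Let $U_j$ consist of $x$, $y$, and all vertices that can reach the tail of an arc in $A_j$. Let $C_j$ be the set of arcs leaving $U_j$. No arc enters $U_j$, and $A_j\subseteq C_j$. So every path from $x$ or $y$ to $t$ has exactly one arc in $C_j$.

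Give a linkage $(X,Y)$ the word whose $j$-th symbol is $(|X\cap F_j|,|Y\cap F_j|)$. Apply (4) in all pieces at once, with $K=\bigcup_DK_D$. For each path $Q$ of the auxiliary DAG, we get linkages $L_1,L_2$ with
$$|Q\cap F_j|\equiv|L_1\cap F_j|+|L_2\cap F_j|+|K\cap F_j|\pmod 2\qquad\text{for all }j .$$
Thus the vector of $Q$ is determined by two parity vectors of linkages. By Lemma 4, the linkages have at least $(4/3)^{(h-1)/4}$ distinct parity vectors. Lemma 5 gives a box with $\Omega(\log N)$ coordinates.

An even symbol and an odd symbol differ in exactly one bit. After possibly exchanging $x$ and $y$, this is the bit of $Y$ in at least half of the coordinates of the box. Keep $d$ such coordinates and number them $1,\dots,d$. Wherever the constant bit of $X$ is $1$, replace $F_j$ by $C_j\setminus F_j$.

Now, for every $J\subseteq\{1,\dots,d\}$, there is a linkage in which $X$ avoids all of $F_1,\dots,F_d$ and $Y$ meets exactly the sets $F_j$ with $j\in J$. Define
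$$w(e)=\sum_{j\le d:\ e\in F_j}a_j,\qquad\ell_x=0,\qquad\ell_y=Z .$$
The linkages just described prove (a). For (b), we have $\delta_x\ge0$, so $\delta_y=0$. Some $y$-$t$ path therefore has length $Z$. It meets each $F_j$ at most once, so $Z$ is a subset sum. ∎

*Proof of Theorem 3.* Let $K=\lceil4/(1-\beta)^2\rceil$ and $\Lambda=n^{2K+6}$, and take $C_0\ge2K+21$. We look for a subgraph consisting of:

- a network $R$ with at least $b(G)/n^{C_0}$ linkages;
- two paths from a vertex $v$ to the sources $x$ and $y$, each with at least $K+2$ arcs;
- an arc $sv$.

These parts must be disjoint except for the stated ends.

*Finding the network.* At least $b(G)/n^4$ dilemmas have the same first vertex $u$ and the same two last arcs, with common head $t$. Consider only these dilemmas.

A *position* is a gap between $u$ and $t$ together with two arcs crossing it. A *left half* of a position is a pair of possibly trivial paths from $u$ to the two tails, sharing only $u$. If a dilemma passes through the position, its *right half* is the pair of its subpaths that start with the two arcs. A position is *rich* if it has more than $\Lambda$ left halves.

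The first position of a dilemma is not rich. All our dilemmas have the same last position, so at most $\Lambda$ of them have no rich position. Every other dilemma has a non-rich position immediately followed by a rich one. There are at most $n^{10}$ choices for this pair. Given the pair, the dilemma is determined by its left half at the former position and its right half at the latter. Since $b(G)\ge n^{C_0}$, some rich position has at least
$$\frac{b(G)/n^4-\Lambda}{\Lambda\, n^{10}}\ \ge\ \frac{b(G)}{n^{2K+21}}$$
right halves. The tails $x,y$ of its two arcs are distinct, because it is rich. The union of these right halves is the network $R$. Its only vertices before the gap are $x$ and $y$.

*Finding the two paths.* The left halves give more than $\Lambda$ undirected $x$-$y$ paths on the vertices before the gap. Two of them agree in their first $K+3$ vertices and in their last $K+3$ vertices. These two segments are disjoint, since the paths are distinct.

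Among all $x$-$y$ paths before the gap with these end segments, let $Q$ have the fewest edges, and let $Q'$ be another one. Follow both from $x$ until they diverge at a vertex $v$. Let $s$ be the next vertex of $Q'$. Then $s\notin Q$, since otherwise the edge $vs$ would shorten $Q$ without changing its end segments. Both parts of $Q$ at $v$ have at least $K+2$ edges.

Direct $sv$ towards $v$ and direct $Q$ away from $v$. Together with $R$, this is the required acyclic subgraph. Extend a topological order of it to all vertices and orient the remaining edges accordingly. This defines $G'$.

For the alternative statement, fix the first two and the last two arcs of at least $b(G)/n^6$ dilemmas. Let $v$ be their first vertex, subdivide each first arc $K+2$ times, and add the arc $sv$. The last subdivision vertices serve as $x$ and $y$.

*The weights.* Weight $R$ by Lemma 6, and set
$$g=3S+2,\qquad D=Kg,\qquad a=\frac{\beta\,(g+1/2)}{1-\beta},\qquad r=D+\frac g\beta .$$

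- The arc $sv$ has weight $g$.
- The *main path*, from $v$ to $x$, has weight $0$ on its first arc, then $K$ arcs of weight $g$, then one of weight $g-\ell_x$, and then zeros.
- The *decoy*, from $v$ to $y$, has weight $a$ on its first arc, $D-a-\ell_y$ on its second, and then zeros.
- Every remaining arc of $G'$ has weight $r+1$.

Multiplying everything by a constant that depends only on $\beta$ makes all numbers integers. They are at most $C_0(S+1)$ if $C_0$ is large enough. We argue with the unscaled numbers.

A plan containing an arc of weight $r+1$ has perceived cost more than $\beta r$. Such arcs never affect the agent, and we ignore them. By the choice of $K$, we have $(1-\beta)D>a+\ell_y+g$, that is,
$$D-a-\ell_y>\beta D+g=\beta r .$$
So all weights are nonnegative, and an agent who enters the decoy abandons the project after one step.

Suppose that the agent reaches $t$ in $H$. She must use the main path. The shortest route from $v$ through it has length $D+g+\delta_x$, which exceeds $D$ because $\delta_x\ge-\ell_x>-g$. On the other hand, she leaves $s$ only if $d_H(v)\le D$. Hence the decoy is present and $D+\delta_y\le D$.

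At $v$, the perceived costs of the main path and of the decoy are
$$\beta(D+g+\delta_x)\qquad\text{and}\qquad\beta(D+\delta_y)+(1-\beta)a=\beta\big(D+g+\delta_y+\tfrac12\big).\tag{5}$$
She chooses the first, and $\delta_x,\delta_y$ are integers. Thus $\delta_x\le\delta_y\le0$, and Lemma 6(b) gives a subset with sum $Z$.

Conversely, suppose that such a subset exists. Take the arcs given by Lemma 6(a), both paths, and $sv$. At $s$ the perceived cost is $g+\beta D=\beta r$. At $v$ the agent strictly prefers the main path by (5), and its perceived cost is at most $\beta r$. Each later arc of this path has weight at most $g$ and leaves a distance of at most $D$, so she continues to $x$. Inside $R$ all paths are shorter than $g\le\beta r$, so she reaches $t$. Neither direction depends on the tie-breaking order. ∎

## 4 The Classification

**Theorem 7.** *Assume ETH\*. For every rational $\beta\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be any undirected graph on $n\geq 2$ vertices. Suppose an algorithm solves, within $\theta\ge1$ steps, all Motivating Subgraph instances on $G$ with bias $\beta$ and with integer weights and reward at most $W$. Then*
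$$\min\{b^*(G),W\}=O\big((n\theta)^C\big),$$
*where the hidden constant depends on the algorithm and on $\beta$, but not on $G$ or $W$.*

*Proof.* The textbook reduction turns a 3-CNF formula with $m$ clauses into a Subset Sum instance with $O(m)$ numbers of $O(m)$ bits. So ETH\* gives $\delta'>0$ such that, for all large $d$, Subset Sum with $d$ numbers of $d$ bits needs circuits of size $2^{\delta'd}$.

Let $q=\min\{b^*(G),W\}$. We may assume that $q\ge n^{C_0}$. Set $d=\lfloor\gamma\log(q/n^{C_0})\rfloor$. If $d$ is below the threshold of the previous paragraph, then $q=O(n^{C_0})$ and we are done.

Otherwise, apply Theorem 3 to an orientation of $G$ with $b^*(G)$ dilemmas. For $d$ numbers of $d$ bits, the resulting weights and reward are at most
$$C_0\,4^d\le C_0\,q/n^{C_0}\le W.$$
A dilemma is determined by two vertex sets, so $b^*(G)\le4^n$ and $d\le n$.

Build $G'$ and the advice into a circuit that runs the reduction and then simulates the algorithm. Its size is polynomial in $n\theta$, with an exponent that does not depend on the algorithm. This size is at least $2^{\delta'd}=\Omega\big((q/n^{C_0})^{\gamma\delta'}\big)$, and the bound follows. ∎

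In particular, under ETH\*, the algorithm of Theorem 1 runs on these instances in time $(\theta\,|M|)^{O(\mathrm{tw})}$, up to a factor that depends on the competing algorithm and the treewidth. When the treewidth is bounded, no competitor is superpolynomially faster on any sequence of graphs.

**Corollary 8.** *Assume ETH\*. Consider any of the four guiding problems, with $\beta$ either part of the input or a fixed rational in $(0,1)$. Let $\mathcal G$ be an arbitrary class of undirected graphs.*

1. *If $\mathcal G$ has bounded treewidth, the problem is solvable in polynomial time on $\mathcal G$ if and only if $b^*(G)\le n^{O(1)}$ for $G\in\mathcal G$.*
2. *If $\mathcal G$ has bounded treewidth and $p\colon\mathcal G\to\mathbb N$ is any function, the problem is FPT for $p$ on $\mathcal G$ if and only if $b^*(G)\le f(p(G))\,n^{O(1)}$ for some function $f$.*
3. *For every $\mathcal G$, the problem is solvable in quasi-polynomial time on $\mathcal G$ if and only if $b^*(G)\le2^{(\log n)^{O(1)}}$ for $G\in\mathcal G$.*

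*The "only if" directions of items 1 and 2 hold without the bound on treewidth.*

*Proof.* For necessity, apply Theorem 7 with $W=4^n$. These instances have size $n^{O(1)}$, and $\min\{b^*(G),W\}=b^*(G)$. Sufficiency in items 1 and 2 is Theorem 1.

For item 3 we use the polynomial grid theorem [8]: a graph of treewidth $\mathrm{tw}$ has a $g\times g$ grid minor with $g=\mathrm{tw}^{\Omega(1)}$. This grid has as a minor a cycle in which $\Omega(g)$ pairwise disjoint edges are each completed to a triangle by a new vertex. That graph has maximum degree three, so $G$ contains a subdivision of it.

Choose an edge $uv$ of the subdivision that lies outside the subdivided triangles. Direct this edge and all other $u$-$v$ paths of the subdivision from $u$ to $v$. This produces $2^{\Omega(g)}$ dilemmas and extends to an acyclic orientation of $G$. Hence $\mathrm{tw}\le(2+\log(b^*(G)+1))^{O(1)}$, and Theorem 1 gives quasi-polynomial time. ∎

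Item 1 also holds, with $b$ in place of $b^*$, for every class of DAGs of bounded treewidth that is closed under subdividing an arc and under adding a vertex with one outgoing arc. The proof is the same, using the alternative form of Theorem 3.

## 5 Conclusion

Under ETH\*, the number of dilemmas determines, up to a polynomial, how long it takes to guide a present-biased agent on any given graph of bounded treewidth. The same quantity governs deletion, addition, and the motivating subgraph problem of Kleinberg and Oren.

Our bounds do not match polynomially when the treewidth grows, since it appears in the exponent of the algorithm but not in the lower bound. In particular, item 2 of Corollary 8 treats the treewidth as a constant, not as part of the parameter. We do not know whether Motivating Subgraph can be solved in time $f(\mathrm{tw})\,(b^*(G)+|M|)^{O(1)}$. For that problem, a positive answer would extend item 2 to every parameter that bounds the treewidth.

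Our reduction also lets the principal choose the agent's route. It remains open which quantity plays the role of $b^*(G)$ when the whole route is prescribed, as in [16].

## References

[1] G. A. Akerlof. Procrastination and obedience. *American Economic Review* 81(2), 1991.

[2] S. Albers and D. Kraft. Motivating time-inconsistent agents: A computational approach. *Theory of Computing Systems* 63(3), 2019.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44(4), 1997.

[4] T. Belova, Y. Dementiev, F. V. Fomin, P. A. Golovach, and A. Ignatiev. How to guide a present-biased agent through prescribed tasks? arXiv:2408.13675, 2024.

[5] T. Belova, Y. Dementiev, A. Ignatiev, and D. Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.

[6] E. Birmelé et al. Efficient bubble enumeration in directed graphs. *SPIRE*, 2012.

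[7] V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: Grouping the minimal separators. *SIAM Journal on Computing* 31(1), 2001.

[8] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM* 63(5), 2016.

[9] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[10] G. Ding. Bounding the number of circuits of a graph. *Combinatorica* 16, 1996.

[11] F. V. Fomin and T. J. F. Strømme. Time-inconsistent planning: Simple motivation is hard to find. *AAAI*, 2020.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[13] J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. *EC*, 2014.

[14] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[15] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152, 2003.

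[16] S. Oren and D. Soker. Principal-agent problems with present-biased agents. *SAGT*, 2019.

[17] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study* 13, 1980.

[18] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing* 5(2), 1976.

[19] P. Tang, Y. Teng, Z. Wang, S. Xiao, and Y. Xu. Computational issues in time-inconsistent planning. *AAAI*, 2017.
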